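# AN ELEMENTARY PROOF OF ALMOST OPTIMALITY IN RISK SENSITIVE ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorems of Duncan, Pasik-Duncan and Stettner on almost optimal adaptive control of discrete time Markov processes with a long run risk sensitive cost. Both the procedure based on observed costs and the one based on discretized maximum likelihood are treated. The control and parameter sets are compact, and the running cost is bounded and continuous. The transition law is only required to have a continuous, bounded, positive density with respect to a probability measure, so the original ratio and small risk conditions are removed. Neither the Bellman equation, nor invariant measures, nor large deviations are needed. The control functions can be taken continuous under an approximation condition that is used tacitly in the original proof and cannot simply be omitted.

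**AMS Subject Classification:** 93C40, 93E20, 60J05.

**Key words and phrases:** Adaptive control, risk sensitive cost, controlled Markov processes, maximum likelihood.

## 1. INTRODUCTION

Let $E$ be a locally compact, separable metric space, and let $U$ and $A$ be compact metric spaces. A controlled Markov process $(X_n)$ on $E$ starts from $X_0=x$ and has the transition law
$$P^{\alpha v}(x,dy)=p(x,y,\alpha,v)\,\eta(dy),\qquad \alpha\in A,\ v\in U,$$
where $\eta$ is a probability measure. The control $v_n$ is a $U$-valued, $\sigma(X_1,\dots,X_n)$-measurable random variable. The following assumption is in force throughout.

**(A1)** The function $p$ is continuous, bounded and strictly positive on $E\times E\times A\times U$.

Given $\gamma>0$ and a bounded continuous $c\colon E\times U\to\mathbf R_+$, let $\lambda_\alpha$ denote the infimum over all controls of
$$\limsup_{n\to\infty}\frac1n\log E_x^{\alpha}\Big[\exp\Big(\gamma\sum_{i=0}^{n-1}c(X_i,v_i)\Big)\Big].\tag{1}$$
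The true parameter $\alpha^0$ is unknown. For a given $\varepsilon>0$, the task is to find a nonrandom time $T$ and a control, neither depending on $\alpha^0$, such that
$$\limsup_{n\to\infty}E_x^{\alpha^0}\Big[\frac1n\log E^{\alpha^0}\Big[\exp\Big(\gamma\sum_{i=0}^{n-1}c(X_i,v_i)\Big)\,\Big|\,X_1,\dots,X_T\Big]\Big]\le\lambda_{\alpha^0}+\varepsilon.\tag{2}$$

Two solutions are given in Theorems 5 and 6 of [7]. Each tries finitely many control functions in turn and then keeps the one that appears best. Besides (A1), it is assumed in [7] that either the ratios $p(x,y,\alpha,v)/p(x',y,\alpha,v')$ are bounded, or that mixing, small risk and tightness conditions hold. The proofs rely on the Bellman equation theory of [1] and [2], a discretization of $E$, continuity of invariant measures, and uniform large deviation estimates that extend [6].

Here both theorems are proved from (A1) alone, for every $\gamma>0$. Two observations shorten the argument. First, (A1) directly bounds the ratio of the supremum to the infimum of a finite horizon exponential cost, uniformly in the horizon. Second, a block of costs then has nearly the right conditional mean, on the logarithmic scale, *whatever the past*. So Chebyshev's inequality for martingale differences replaces the ergodic theory and the large deviations.

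The decision rules are those of [7]; see also [5], [6] and, for the block estimator, [4]. The estimate of Lemma 1 appears in [7] under the stronger assumptions, and related bounds for uncontrolled processes are studied in [10]. The finite horizon comparison in Lemma 2 is also used in [7] and [11]. The minimum of iterates in Proposition 1 is the device of Gaubert and Gunawardena [8, Lemma 2]. Lemma 5 combines Wald's covering argument [12] with the classical relation between tests and Hellinger affinity [9]; tests are used for a similar purpose in [3]. No result of these papers is assumed.

In Section 2 a finite family of almost optimal control functions is constructed. Sections 3 and 4 treat the two adaptive procedures. The remarks compare the statements with those of [7] and are not used in the proofs.

## 2. DEPENDENCE OF THE RISK SENSITIVE COST ON THE PARAMETER

Put $M=\sup p\ge1$ and $b=\gamma\|c\|$, where $\|\cdot\|$ is the supremum norm. The trivial case $b=0$ is excluded. A *control function* is a Borel map $u\colon E\to U$. The superscript $\alpha u$ refers to the Markov process controlled by $v_i=u(X_i)$.

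For a bounded Borel function $f\ge0$ let
$$Q^{\alpha v}f(x)=e^{\gamma c(x,v)}\int_E f(y)\,p(x,y,\alpha,v)\,\eta(dy).$$
If $(x_l,\alpha_l,v_l)\to(x,\alpha,v)$ and $g_l\to g$ boundedly and $\eta$-a.e., then bounded convergence gives
$$Q^{\alpha_lv_l}g_l(x_l)\to Q^{\alpha v}g(x).\tag{3}$$
Define
$$S^{\alpha u}f(x)=Q^{\alpha u(x)}f(x),\qquad S^{\alpha *}f(x)=\min_{v\in U}Q^{\alpha v}f(x).$$
By (3) and the compactness of $U$, the minimum exists and is continuous in $x$. These operators are monotone and positively homogeneous.

When $u$ is a control function or the symbol $*$, write $f_n^{\alpha u}=(S^{\alpha u})^n1$. Conditioning successively, from the last step to the first, shows that every control satisfies
$$E_x^{\alpha}\Big[\exp\Big(\gamma\sum_{i=0}^{n-1}c(X_i,v_i)\Big)\Big]\ge f_n^{\alpha*}(x).\tag{4}$$
It also shows that the left-hand side equals $f_n^{\alpha u}(x)$ when $v_i=u(X_i)$.

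**LEMMA 1.** *There is a constant $L$ with the following property. For each $\alpha\in A$ and each $u$, a control function or $*$, there is a number $\lambda_\alpha^u\in[0,b]$ such that*
$$|\log f_n^{\alpha u}(x)-n\lambda_\alpha^u|\le L\qquad(x\in E,\ n\ge0).\tag{5}$$

*Proof.* The superscripts are omitted. Since $1\le f_1\le e^b$, monotonicity and homogeneity give $f_n\le f_{n+1}\le e^bf_n$.

As $E$ is $\sigma$-compact, there is a compact set $W_0$ with $e^bM\eta(E\setminus W_0)\le1/2$. In particular $P^{\alpha v}(x,W_0)\ge1/2$ for all $x,\alpha,v$. Let $\kappa>0$ be the minimum of $p$ on $W_0\times W_0\times A\times U$, and let $I_n=\int_{W_0}f_n\,d\eta$. Then
$$\|f_n\|\le\|f_{n+1}\|\le e^bM\int_Ef_n\,d\eta\le e^bMI_n+\tfrac12\|f_n\|,$$
so $\|f_n\|\le2e^bMI_n$. On the other hand, $f_{n+1}\ge\kappa I_n$ on $W_0$. Hence $e^{2b}f_n\ge f_{n+2}\ge\kappa I_n/2$ on all of $E$. Therefore
$$\sup f_n\le e^L\inf f_n,\qquad L=\log(4e^{3b}M/\kappa).\tag{6}$$

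From $(\inf f_j)f_n\le f_{n+j}\le(\sup f_j)f_n$ it follows that $\log\sup f_n$ is subadditive and $\log\inf f_n$ is superadditive. By Fekete's lemma, $n^{-1}\log\sup f_n$ converges to its infimum and $n^{-1}\log\inf f_n$ converges to its supremum. By (6) the two limits are the same number $\lambda\in[0,b]$. Thus $n\lambda$ and $\log f_n(x)$ both lie in the interval $[\log\inf f_n,\log\sup f_n]$, whose length is at most $L$. ∎

In particular, $\lambda^u_\alpha$ is the cost (1) of the control function $u$.

**LEMMA 2.** *If $\alpha_l\to\alpha$, then $\lambda^*_{\alpha_l}\to\lambda^*_\alpha$. If, in addition, control functions $u_l$ converge to $u$ $\eta$-a.e., then $\lambda^{u_l}_{\alpha_l}\to\lambda^u_\alpha$.*

*Proof.* By (3) and induction on $n$, $f_n^{\alpha_lu_l}(x)\to f_n^{\alpha u}(x)$ at every $x$ where $u_l(x)\to u(x)$. Likewise $f_n^{\alpha_l*}(x)\to f_n^{\alpha*}(x)$ at every $x$, because (3) and the compactness of $U$ give convergence uniformly in $v$. By (5), in either case the upper limit of the absolute difference of the costs is at most $2L/n$, and $n$ is arbitrary. ∎

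A finite family $\{u_1,\dots,u_k\}$ of control functions is called *$\varepsilon$-optimal* if $\min_s\lambda_\alpha^{u_s}\le\lambda_\alpha+\varepsilon$ for every $\alpha\in A$. The next condition is needed only when the $u_s$ are required to be continuous.

**(C)** Every control function is the $\eta$-a.e. limit of a sequence of continuous control functions.

**PROPOSITION 1.** *For every initial state, $\lambda_\alpha=\lambda_\alpha^*$. For each $\varepsilon>0$ there is a finite $\varepsilon$-optimal family. Under* (C) *its members can be chosen continuous.*

*Proof.* By (4) and (5), $\lambda_\alpha\ge\lambda^*_\alpha$. Fix $\alpha$ and $N\ge1$, and put
$$r=\lambda_\alpha^*+L/N,\qquad g_j=e^{-jr}f_j^{\alpha*},\qquad h=\min_{0\le j<N}g_j.$$
Then $e^{-Nr}\le h\le1$, and $g_N\le1=g_0$ by (5). Hence
$$S^{\alpha*}h\le\min_{0\le j<N}S^{\alpha*}g_j=e^r\min_{1\le j\le N}g_j\le e^rh.$$
Fix a dense sequence in $U$, and let $u(x)$ be its first term $v$ with $Q^{\alpha v}h(x)<e^{r+1/N}h(x)$. This defines a control function with $S^{\alpha u}h\le e^{r+1/N}h$. Iteration gives $e^{-Nr}f_n^{\alpha u}\le e^{n(r+1/N)}$, so
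$$\lambda^u_\alpha\le\lambda^*_\alpha+(L+1)/N.$$
Since $N$ is arbitrary, $\lambda_\alpha=\lambda^*_\alpha$.

It follows that the sets $\{\alpha:\lambda_\alpha^u<\lambda_\alpha+\varepsilon\}$, indexed by the control functions $u$, cover $A$. By Lemma 2 they are open, and under (C) those with $u$ continuous already cover $A$. A finite subcover gives the family. ∎

**Remark 1.** Condition (C) holds if $U$ is path connected, for example convex. Indeed, approximate $u$ uniformly within $2^{-l}$ by a Borel function with finitely many values $a_1,\dots,a_m$. Choose compact subsets $K_1,\dots,K_m$ of its level sets with total measure above $1-2^{-l}$. Tietze's theorem gives a continuous map $E\to[1,m]$ equal to $i$ on $K_i$. Compose it with a path that visits $a_i$ at time $i$, and apply the Borel–Cantelli lemma.

An approximation of this kind is used without comment in the proof of Theorem 2 of [7], and that theorem is false without some such condition. Take $E=[0,1]$ with Lebesgue measure, $p\equiv1$, $U=\{0,1\}$ and $c(x,v)=|x-v|$. Continuous control functions are constant and have cost $\log\int_0^1e^{\gamma x}dx$, whereas the optimal cost is $\log\int_0^1e^{\gamma\min(x,1-x)}dx$. The theorems below hold for *every* finite $(\varepsilon/4)$-optimal family, so they apply to a continuous one whenever it exists.

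## 3. ADAPTIVE CONTROL BASED ON THE OBSERVED COST

Both procedures follow the same scheme. An $(\varepsilon/4)$-optimal family $\{u_1,\dots,u_k\}$ and a trial length $\tau$ are fixed, and $T=k\tau$. In the $s$-th trial the control is $v_i=u_s(X_i)$ for $(s-1)\tau\le i<s\tau$. An estimate $\hat\lambda_s$ is computed from $X_{(s-1)\tau},\dots,X_{s\tau}$. With $q$ the smallest index minimizing $\hat\lambda_s$, the control is $v_i=u_q(X_i)$ for $i\ge T$.

**LEMMA 3.** *For this scheme and any $t>0$, the left-hand side of* (2) *is at most*
$$\lambda_{\alpha^0}+\frac\varepsilon4+2t+b\sum_{s=1}^kP_x^{\alpha^0}\big(|\hat\lambda_s-\lambda^{u_s}_{\alpha^0}|>t\big).$$

*Proof.* For $n\ge T$ the conditional expectation in (2) equals
$$\exp\Big(\gamma\sum_{i<T}c(X_i,v_i)\Big)f_{n-T}^{\alpha^0u_q}(X_T).$$
By (5) its logarithm differs from $n\lambda_{\alpha^0}^{u_q}$ by at most $bT+L$. So the left-hand side of (2) equals $E_x^{\alpha^0}[\lambda_{\alpha^0}^{u_q}]$. If all $k$ estimation errors are at most $t$, then
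$$\lambda_{\alpha^0}^{u_q}\le\min_s\lambda_{\alpha^0}^{u_s}+2t\le\lambda_{\alpha^0}+\varepsilon/4+2t.$$
Otherwise $\lambda_{\alpha^0}^{u_q}\le b$. ∎

For a control function $u$ and positive integers $N$ and $n$ define
$$\Lambda^u(y_1,\dots,y_{nN})=\frac1N\log\Big[\frac1n\sum_{j=0}^{n-1}\exp\Big(\gamma\sum_{i=jN+1}^{(j+1)N}c(y_i,u(y_i))\Big)\Big].\tag{7}$$

**LEMMA 4.** *If $Z_1,Z_2,\dots$ is a Markov process with transition law $P^{\alpha u}$ and an arbitrary initial distribution, then*
$$P\Big(|\Lambda^u(Z_1,\dots,Z_{nN})-\lambda_\alpha^u|>\frac{L+1}N\Big)\le\frac{e^{2bN}}n.$$

*Proof.* Let $Y_j$ be the $j$-th exponential in (7), evaluated along $(Z_i)$. Put
$$\mu_j=E[Y_j\mid Z_1,\dots,Z_{jN}]=E[f_N^{\alpha u}(Z_{jN+1})\mid Z_1,\dots,Z_{jN}],$$
with no conditioning for $j=0$. Let $\bar Y$ and $\bar\mu$ be the averages over $0\le j<n$. By (5) each $\mu_j$, and hence $\bar\mu$, lies between $e^{N\lambda^u_\alpha-L}$ and $e^{N\lambda^u_\alpha+L}$.

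Both $Y_j$ and $\mu_j$ belong to $[1,e^{bN}]$, and the martingale differences $Y_j-\mu_j$ are orthogonal. Thus $E(\bar Y-\bar\mu)^2\le e^{2bN}/n$. The logarithm is 1-Lipschitz on $[1,\infty)$, so
$$|\log\bar Y-N\lambda_\alpha^u|\le L+|\bar Y-\bar\mu|.$$
Chebyshev's inequality for the event $|\bar Y-\bar\mu|>1$ completes the proof. ∎

The first procedure is as follows.

1. Take a finite $(\varepsilon/4)$-optimal family $\{u_1,\dots,u_k\}$, which exists by Proposition 1.
2. Take integers $N\ge4(L+1)/\varepsilon$ and $n\ge4bke^{2bN}/\varepsilon$, and put $\tau=nN$.
3. Run the $k$ trials with $\hat\lambda_s=\Lambda^{u_s}(X_{(s-1)\tau+1},\dots,X_{s\tau})$.
4. From time $T=knN$ on, use $u_q$.

**THEOREM 1.** *Under* (A1), *the control defined by steps* 1–4 *satisfies* (2) *for every $\alpha^0\in A$ and $x\in E$. Under* (A1) *and* (C), *the control functions can be taken continuous.*

*Proof.* By Lemma 4, each estimation error exceeds $\varepsilon/4$ with probability at most $\varepsilon/(4bk)$. Apply Lemma 3 with $t=\varepsilon/4$. The last assertion is part of Proposition 1. ∎

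**Remark 2.** The choice of $q$ is the rule (30) of [7]. In that paper $N$ and $n$ are specified implicitly, by its conditions (26)–(29), and any such choice is covered too. (Here and in Remark 3, the bounds of [7] are read with $\gamma\|c\|$ where the factor $\gamma$ is missing, and with the initial state in the compact set used there.)

Let $\mu$ be the stationary mean of $Y_j$. Those conditions give $|N^{-1}\log\mu-\lambda^u_\alpha|\le\varepsilon/8$ and, in each trial, $P(|\bar Y-\mu|\ge\varepsilon/8)\le\varepsilon/(4bk)$. So Lemma 3 with $t=\varepsilon/4$ again yields (2).

The conditions can also be met under (A1). A suitable $N$ exists by (5). The proof of Lemma 1 gives the Doeblin bound $(P^{\alpha u})^2(x,\cdot)\ge\frac\kappa2\eta(\cdot\cap W_0)$. Hence the correlations of the $Y_j$ decay geometrically, and $E(\bar Y-\mu)^2=O(1/n)$ uniformly in $x$, $\alpha$ and $u$.

## 4. ADAPTIVE CONTROL BASED ON MAXIMUM LIKELIHOOD

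For a control function $u$ and a finite string of states let
$$\ell_\alpha(y_0,\dots,y_m)=\prod_{i=0}^{m-1}p(y_i,y_{i+1},\alpha,u(y_i)).$$
A *$\rho$-net* is a finite set $A_f\subset A$ such that every point of $A$ is within distance $\rho$ of $A_f$. The discretized maximum likelihood estimate $\hat\alpha$ is the first maximizer of $\ell_\alpha(X_0,\dots,X_\tau)$ over $\alpha\in A_f$, in a fixed ordering of $A_f$.

The parameter need not be identifiable, but its cost is. The reason is that Lemma 4 supplies a test between any two parameters with different costs.

**LEMMA 5.** *Let $u$ be a control function, let $W\subset E$ be compact, and let $t,\theta>0$. For every sufficiently large $\tau$ there is a $\rho>0$ such that, for every $\rho$-net,*
$$P_x^{\alpha u}\big(|\lambda^u_{\hat\alpha}-\lambda^u_\alpha|\ge t\big)\le\theta\qquad(\alpha\in A,\ x\in W).$$

*Proof.* By Lemma 2 the set $D=\{(\alpha,\beta):|\lambda_\alpha^u-\lambda_\beta^u|\ge t\}$ is compact. Choose $N$ and $n$ with $(L+1)/N<t/2$ and $e^{2bN}/n<(4M)^{-2}$, and put $d=nN$.

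On $E^d$, the function $\ell_\alpha$ is the $\eta^d$-density of $d$ successive states of the process started from $\eta$. For $(\alpha,\beta)\in D$ let $G=\{|\Lambda^u-\lambda^u_\alpha|<t/2\}\subset E^d$. By Lemma 4, both $\int_{G^c}\ell_\alpha\,d\eta^d$ and $\int_G\ell_\beta\,d\eta^d$ are less than $(4M)^{-2}$. The Cauchy–Schwarz inequality on $G$ and on $G^c$ gives
$$M\int_{E^d}\sqrt{\ell_\alpha\ell_\beta}\,d\eta^d<\tfrac12.$$

For an open set $V\subset A\times A$ define $g_V=M\sup_{(\alpha,\beta)\in V}\sqrt{\ell_\alpha\ell_\beta}$ on $E^d$. This function is at most $M^d$, and it is Borel because a countable dense subset of $V$ gives the same supremum. As $V$ shrinks to a point $(\alpha,\beta)$, it tends to $M\sqrt{\ell_\alpha\ell_\beta}$. By bounded convergence and compactness, $D$ is covered by finitely many open sets $V_1,\dots,V_R$ with $\int g_{V_r}\,d\eta^d<1/2$.

Let $j=\lfloor\tau/d\rfloor$, and let $z_1,\dots,z_j\in E^d$ be the first $j$ consecutive blocks of $y=(y_1,\dots,y_\tau)$. At most $j+d$ factors of $\ell_\alpha(x,y)$ are not internal to a block, and each is at most $M$. So for all $(\alpha,\beta)\in D$ and $x\in E$,
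$$\sqrt{\ell_\alpha(x,y)\ell_\beta(x,y)}\le H(y):=M^d\sum_{r=1}^R\prod_{i=1}^jg_{V_r}(z_i),\qquad\int H\,d\eta^\tau\le RM^d2^{-j}.\tag{8}$$
Fix any $\tau$ so large that the last bound is at most $\theta/2$.

By bounded convergence, $(x,v,\alpha)\mapsto p(x,y_1,\alpha,v)\ell_\alpha(y)$ is a continuous map into $L^1(\eta^\tau)$. It is therefore uniformly continuous on $W\times U\times A$. Hence there is a $\rho>0$ such that
$$\int|\ell_\alpha(x,y)-\ell_{\alpha'}(x,y)|\,\eta^\tau(dy)\le\theta/2\quad\text{if }x\in W\text{ and }\operatorname{dist}(\alpha,\alpha')\le\rho.\tag{9}$$

Given $\alpha$ and a $\rho$-net, take $\alpha'$ in the net within $\rho$ of $\alpha$. At every point $(x,y)$ we have $\ell_{\hat\alpha}\ge\ell_{\alpha'}$. So on the set of $y$ where $(\alpha,\hat\alpha)\in D$,
$$\ell_\alpha\le\min(\ell_\alpha,\ell_{\hat\alpha})+|\ell_\alpha-\ell_{\alpha'}|\le H+|\ell_\alpha-\ell_{\alpha'}|.$$
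The integral of $\ell_\alpha(x,\cdot)$ over this set is the probability to be estimated. By (8) and (9) it is at most $\theta$. ∎

Given $\varepsilon>0$ and the initial state $x$, the second procedure is as follows.

1. Take a finite $(\varepsilon/4)$-optimal family $\{u_1,\dots,u_k\}$.
2. Put $\theta=\varepsilon/(8bk)$, and take a compact set $W\ni x$ with $M\eta(E\setminus W)\le\theta$.
3. Take $\tau$ and $\rho$ for which Lemma 5 holds with $t=\varepsilon/4$ for all of $u_1,\dots,u_k$, and take any $\rho$-net.
4. Run the $k$ trials with $\hat\lambda_s=\lambda^{u_s}_{\hat\alpha_s}$, where $\hat\alpha_s$ is the discretized maximum likelihood estimate from the $s$-th trial.
5. From time $T=k\tau$ on, use $u_q$.

**THEOREM 2.** *Under* (A1), *the control defined by steps* 1–5 *satisfies* (2) *for every $\alpha^0\in A$. Under* (A1) *and* (C), *the control functions can be taken continuous.*

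*Proof.* The first trial starts in $W$. Each later trial starts outside $W$ with probability at most $M\eta(E\setminus W)\le\theta$. By the Markov property and Lemma 5, each estimation error exceeds $\varepsilon/4$ with probability at most $2\theta=\varepsilon/(4bk)$. Apply Lemma 3 with $t=\varepsilon/4$, and Proposition 1 for the last assertion. ∎

**Remark 3.** The estimator and the choice of $q$ are those of [7]. Its conditions (43)–(45) make each error exceed $\varepsilon/8$ with probability at most $\varepsilon/(2bk)$. So Theorem 6 of [7], for any tuning allowed there, follows from Lemma 3 with $t=\varepsilon/8$. Lemma 5 shows that these conditions can be met, after adding points to the grid if necessary. Adding points preserves the other requirements (41) and (42) of [7].

The one difference is the order of the choices. In [7] the grid is fixed before the trial length, by means of an expected log-likelihood, which can be infinite when $E$ is not compact. Here the mesh is chosen after $\tau$.

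For compact $E$ the mesh may be chosen first. Take $\rho$ such that $p(x,y,\alpha,v)\le2^{1/d}p(x,y,\alpha',v)$ whenever $\operatorname{dist}(\alpha,\alpha')\le\rho$. Where $(\alpha,\hat\alpha)\in D$, this gives $\ell_\alpha\le2^{\tau/(2d)}\sqrt{\ell_\alpha\ell_{\hat\alpha}}\le2^{\tau/(2d)}H$. By (8) the error probability then tends to zero exponentially in $\tau$.
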